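# On the exact per-iteration convergence factor of randomized batch-sampling coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Yang recently bounded the per-iteration contraction of the mean squared error of block coordinate descent under an arbitrary fixed sampling rule. We sharpen their factor to one that tends to the exact asymptotic factor $\rho$, below which no valid bound can go. The bound holds for every initial guess, and its relative loss tends to zero uniformly in the conditioning of the matrix. With $s$ equiprobable batches and $n$ unknowns, every iteration after the first $O(s^3\log n)$ achieves any prescribed fraction of the decrease $1-\rho$. The accumulated error reaches the corresponding rate after $O(s\log n)$ iterations. Explicit constructions show that the exponent $3$ is optimal, and that the remainder in the accumulated bound is optimal up to an absolute constant.

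**Keywords:** linear least-squares problem, batch-sampling, randomized coordinate descent, exact convergence factor

**MSC codes:** 65F10, 65F20, 65K05, 68W20

## 1 Introduction

We study the least-squares problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|_2^2,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n,\tag{1.1}$$
with solution $x_{LS}$. A randomized block coordinate descent step minimizes the objective over a random set of coordinates. Progress is measured by $f_k=\mathbb E\|x^{(k)}-x_{LS}\|_{A^\top A}^2$.

Leventhal and Lewis [9] proved linear convergence for single coordinates, and Needell, Zhao and Zouzias [12] treated column pavings. For an arbitrary fixed sampling rule, Gower and Richtárik [6] obtained $f_{k+1}\le(1-\mu)f_k$, where $\mu$ is the smallest eigenvalue of the expected projector; see also [5]. Xie and Yang [15] formulated the randomized batch-sampling coordinate descent (RBSCD) method and used the orthogonality of the error to the preceding batch. Their main result [15, Theorem 4.1] is
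$$f_{k+1}\le(1-\xi)f_k,\qquad k\ge1,\tag{1.2}$$
with a scale-invariant constant $\xi$ recalled in Remark 4.1.

Smaller factors are known in an asymptotic sense. Agaskar, Wang and Lu [1] identified the exact asymptotic factor $\rho$ of a random projection method as the top eigenvalue of its second-moment operator. This operator is also studied in [3, 8], and it gives $f_k\le\sqrt n\,\rho^kf_0$. For a uniformly sampled partition into $s$ blocks, Nesterov [13] and Lu and Xiao [11] obtain the factor $1-2\mu/(1+s\mu)$, with a prefactor of up to $1+1/(s\mu)$. Dereziński and Dong [2] proved $f_k-f_{k+1}\le3f_0/(k+1)$, which bounds the decrease from above, whereas (1.2) bounds it from below.

**Motivation.** Bounds of the form (1.2) examine one or two steps, and they can miss almost half of the true decrease. The bound $\sqrt n\,\rho^k$ has the right factor, but it says nothing about an individual iteration. It is also vacuous for about $\ln n/(2(1-\rho))$ iterations, a number that grows with the condition number. The usual power-method argument needs a spectral gap of the second-moment operator. We ask whether (1.2) holds with essentially the factor $\rho$ after a delay that is independent of conditioning.

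**Main contributions.** Let $p$ be the smallest probability of a batch, and let $\nu\le1/p$ be the parameter of Tu et al. [14], defined in (2.2).

**(i) The exact factor at each iteration.** For every matrix, sampling rule and initial guess, Theorem 4.1 gives
$$f_{k+1}\le\Big[1-\Big(1-3\Big(\frac{\nu^2\ln(\mathrm en)}{pk}\Big)^{1/4}\Big)(1-\rho)\Big]f_k .$$
The full theorem is never weaker than (1.2), and it includes a dimension-free bound.

**(ii) The exact rate without a prefactor.** Theorem 4.2 gives
$$\rho^k\le\sup_{x^{(0)}\ne x_{LS}}f_k/f_0\le\rho^{\,k-\sqrt{3k\nu\ln(\mathrm en)}}.$$

**(iii) Optimal delays.** For $s$ equiprobable batches, order $s^3$ iterations can be necessary in (i). The square-root term in (ii) has the right order. These are Theorems 5.1 and 5.2.

To our knowledge, these results are new. Section 2 describes the method, Section 3 contains the lemmas, and Section 4 proves the upper bounds. Section 5 proves their sharpness, and Section 6 concludes.

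We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. Standard basis vectors are $e_j$, and $\mathrm e$ is Euler's number.

## 2 The RBSCD method

As in [15], a batch-sampling is a random vector $\tau\in[n]^q$ with a fixed law $\mathbf P$, under which every index occurs with positive probability. Repeated entries are allowed. We identify batches with the same set of entries, and $p$ is the smallest positive probability of such a set.

Let $A_\tau$ and $E_\tau$ contain the columns of $A$ and of the identity indexed by $\tau$. The method draws independent batches $\tau^{(k)}\sim\mathbf P$ and sets
$$x^{(k+1)}=x^{(k)}+E_{\tau^{(k)}}A_{\tau^{(k)}}^\dagger(b-Ax^{(k)}).$$

All operators below act on the $n$-dimensional space $\operatorname{range}(A)$. Let $\Pi_\tau$ be the orthogonal projector onto $\operatorname{range}(A_\tau)$. The error $y_k=A(x^{(k)}-x_{LS})$ satisfies $y_{k+1}=(I-\Pi_{\tau^{(k)}})y_k$. Put $H=\mathbb E\,\Pi_\tau\succ0$ and $D=I-H$. For symmetric $X$, define
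$$\mathcal C(X)=\mathbb E[\Pi_\tau X\Pi_\tau],\qquad \mathcal T(X)=\mathbb E[(I-\Pi_\tau)X(I-\Pi_\tau)]=X-HX-XH+\mathcal C(X).\tag{2.1}$$
Both maps preserve the Loewner order. In the Frobenius inner product, $\mathcal T$ is an average of orthogonal projectors, so it is self-adjoint with spectrum in $[0,1]$. Our parameters are
$$\begin{gathered}\rho=\lambda_{\max}(\mathcal T),\qquad\gamma=1-\rho,\qquad\mu=\lambda_{\min}(H),\\ \nu=\min\{t:\mathcal C(H^{-1})\preceq tH\},\qquad\theta=\frac{2\mu}{1+\mu\nu}.\end{gathered}\tag{2.2}$$
The parameter $\nu$ comes from the analysis of accelerated methods [14, 4]. We assume $\mu<1$, since otherwise one step solves (1.1). In particular, $p<1$.

Let $F_k=\mathcal T^k(I)$, $\mathcal E_k=\|F_k\|$ and $r_k=f_k-f_{k+1}$. By independence,
$$f_{k+j}=\mathbb E[y_k^\top F_jy_k],\qquad r_k=\mathbb E[y_k^\top Hy_k]\ge\mu f_k,\qquad\mathcal E_k=\sup_{x^{(0)}\ne x_{LS}}f_k/f_0.\tag{2.3}$$

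## 3 Lemmas

The first lemma collects standard facts; compare [1, 4, 6, 8].

**Lemma 3.1.** For all $k\ge0$:

(a) $F_{k+1}\preceq F_k$ and $D^{2k}\preceq F_k$.

(b) $\rho^k\le\mathcal E_k\le\sqrt n\,\rho^k$, and $\rho\ge(1-\mu)^2$.

(c) $1\le\nu\le\max_\tau\|\Pi_\tau H^{-1}\Pi_\tau\|\le\min\{1/\mu,1/p\}$.

*Proof.* (a) We have $\mathcal T(I)\preceq I$. Moreover, the map
$$\mathcal N(X):=\mathcal T(X)-DXD=\mathcal C(X)-HXH=\mathbb E[(\Pi_\tau-H)X(\Pi_\tau-H)]$$
preserves order. Both claims follow by induction.

(b) Take $\mathcal T(X)=\rho X$ with $\|X\|=1$. Then $-F_k\preceq\rho^kX\preceq F_k$, which gives the lower bound. The upper bound follows from $\|F_k\|_F\le\rho^k\|I\|_F$. Combining it with (a) and letting $k\to\infty$ gives $\rho\ge(1-\mu)^2$.

(c) Use $H^{-1}\succeq I$, $\mathcal C(I)=H$ and $\Pi_\tau H^{-1}\Pi_\tau\preceq\|\Pi_\tau H^{-1}\Pi_\tau\|\Pi_\tau$. This norm equals $\|H^{-1/2}\Pi_\tau H^{-1/2}\|$, and we have $H\succeq\mu I$ and $H\succeq p\Pi_\tau$. ∎

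The next lemma uses the Lyapunov function of [13, 11], written for general sampling.

**Lemma 3.2.** Let $Z=\frac12(H^{-1}+\nu I)$. Then $\sum_{j\ge0}F_j\preceq Z$ and $\mathcal E_k\le\mathrm e(1-\theta)^k$. Consequently, $\mu\le\theta\le\gamma\le2\mu$.

*Proof.* By (2.1),
$$Z-\mathcal T(Z)=I-\tfrac12\mathcal C(H^{-1})+\tfrac\nu2H\succeq I.$$
Applying $\mathcal T^j$ and summing proves the first claim. Since $\|Z\|=1/\theta$, we also have $\mathcal T(Z)\preceq(1-\theta)Z$.

Let $\ell=\lfloor1/\theta\rfloor\ge1$. For $k\ge\ell-1$,
$$\ell F_k\preceq\sum_{j\ge k-\ell+1}F_j\preceq\theta^{-1}(1-\theta)^{k-\ell+1}I.$$
The function $t(1-t)^{\ell-1}$ increases on $[0,1/\ell]$, so $\ell\theta(1-\theta)^{\ell-1}\ge(\ell/(\ell+1))^\ell\ge1/\mathrm e$. For $k<\ell-1$, use $\mathcal E_k\le1$ and $(1-\theta)^k\ge(1-1/\ell)^{\ell-1}\ge1/\mathrm e$. The last assertion follows from Lemma 3.1. ∎

Drawing the same batch twice in a row leaves the iterate unchanged. This forces the decrements $r_k$ to be almost log-convex, in the spirit of the Li–Yau inequality [10].

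**Lemma 3.3.** If $k\ge1$ and $r_k>0$, then all later decrements are positive, and
$$(k+1)\frac{r_{k+1}}{r_{k+2}}\le k\frac{r_k}{r_{k+1}}+\frac1p.$$

*Proof.* The Markov chain $(\tau^{(t)},y_{t+1})_{t\ge0}$ stays at its current state with probability at least $p$. Its kernel is therefore $p\,\mathrm{Id}+(1-p)\mathcal K$ for some Markov kernel $\mathcal K$. Expand its $t$th power and apply it to the nonnegative function $y^\top Hy$. This gives
$$r_{t+1}=p^tG_t,\qquad G_t=\sum_Nc_N\binom tN,$$
where the $c_N\ge0$ do not depend on $t$. Positivity follows.

Give $N\in\{0,\dots,k\}$ the probability $c_N\binom kN/G_k$, and set $M=k-N$. Then $\mathbb EM=kG_{k-1}/G_k$. Jensen's inequality gives
$$\frac{G_{k+1}}{G_k}\ge\mathbb E\frac{k+1}{M+1}\ge\frac{k+1}{\mathbb EM+1}.$$
Thus $(k+1)G_k/G_{k+1}\le kG_{k-1}/G_k+1$. Substitute $G_{t-1}/G_t=p\,r_t/r_{t+1}$. ∎

**Lemma 3.4.** Suppose $0<\beta<1$ and $\mathcal E_j\le c\beta^j$ for all $j\ge0$. Then, for $k\ge1$,
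$$(1-\delta_k)r_{k+1}\le\beta r_k,\qquad\delta_k=\sqrt{\frac{8\ln(2+2c)}{3pk}}.$$

*Proof.* If $r_k=0$, then $f_k=0$ and the claim is trivial. Assume $r_k>0$, and let $\ell\ge1$.

By Lemma 3.1, $I-F_{\ell+1}\preceq I-D^{2\ell+2}\preceq2(\ell+1)H$ and $1-\beta\le\gamma\le2\mu$. The identity $\beta^{-j}=1+(1-\beta)\sum_{i=1}^j\beta^{-i}$ and (2.3) therefore give
$$\sum_{j=0}^\ell\beta^{-j}r_{k+j}\le(f_k-f_{k+\ell+1})+(1-\beta)\sum_{i=1}^\ell\beta^{-i}f_{k+i}\le(\ell+1)(2+2c)r_k.\tag{3.1}$$

Put $a_i=\beta r_i/r_{i+1}$. Iterating Lemma 3.3 yields $a_{k+i}\le a_k+i/(pk)$. Since $1/a\ge\mathrm e^{1-a}$ for $a>0$,
$$\frac{\beta^{-j}r_{k+j}}{r_k}=\prod_{i=0}^{j-1}\frac1{a_{k+i}}\ge\exp\Big(j(1-a_k)-\frac{j(j-1)}{2pk}\Big).$$
Average over $j=0,\dots,\ell$, and apply Jensen's inequality and (3.1). The result is
$$1-a_k\le\frac{2\ln(2+2c)}\ell+\frac{\ell-1}{3pk}.$$
The choice $\ell=\lceil\sqrt{6pk\ln(2+2c)}\rceil$ gives $1-a_k\le\delta_k$. ∎

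Lemma 3.4 bounds future decrements from above. The next lemma bounds their discounted sum from below.

**Lemma 3.5.** For $a>0$ and $k\ge0$,
$$\frac{2\mu}{a+2\mu}f_k\le\Big(1+\frac{a\nu}2\Big)\sum_{j\ge0}\frac{r_{k+j}}{(1+a)^{j+1}}.$$

*Proof.* Let $X=(aI+2H)^{-1}\preceq\frac12H^{-1}$ and $Y=I-aX\succeq\frac{2\mu}{a+2\mu}I$. By (2.1),
$$(1+a)Y-\mathcal T(Y)=H+a\,\mathcal C(X)\preceq(1+a\nu/2)H.$$
Hence the bounded sequence $g_j=\mathbb E[y_{k+j}^\top Yy_{k+j}]$ satisfies $(1+a)g_j-g_{j+1}\le(1+a\nu/2)r_{k+j}$. Divide by $(1+a)^{j+1}$ and sum. ∎

**Lemma 3.6.** For $k\ge1$, we have $F_k\preceq D^{2k}+\frac{3\nu}{2k}(I-D^{2k})$.

*Proof.* The matrices $N_j=\mathcal N(F_j)\succeq0$ decrease in $j$. By Lemma 3.2,
$$\sum_jN_j\preceq\mathcal N(Z)\preceq\nu H-\tfrac\nu2H^2=\tfrac\nu2(I-D^2)=:B.$$
In particular, $N_j\preceq B/(j+1)$. Unroll $F_{j+1}=DF_jD+N_j$, and split $D^i=D^{k-1}+(D^i-D^{k-1})$, to obtain
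$$F_k-D^{2k}=\sum_{i=0}^{k-1}D^iN_{k-1-i}D^i\preceq2B\Big[D^{2k-2}+\sum_{i=0}^{k-1}\frac{(D^i-D^{k-1})^2}{k-i}\Big].$$
All matrices on the right commute. Fix an eigenvalue $d\in[0,1)$ of $D$, and let $\Sigma=\sum_{i<k}d^{2i}$. The corresponding eigenvalue of the bracket, multiplied by $k$, is
$$\sum_{i<k}\big[d^{2k-2}+(d^i-d^{k-1})^2\big]+\sum_{i<k}\frac i{k-i}(d^i-d^{k-1})^2.$$
The first sum is at most $\Sigma$. Since $d^i-d^{k-1}\le d^i\min\{1,(k-i)(1-d)\}$, the second is at most
$$(1-d)\sum_{i<k}id^{2i}\le\frac{d^2}{1+d}\Sigma\le\frac\Sigma2.$$
Finally, $(1-d^2)\Sigma=1-d^{2k}$. ∎

The definitions in Section 2 make sense for any finite random family of orthogonal projectors. The last lemma turns such a family into an RBSCD instance.

**Lemma 3.7.** Let $\Pi_1,\dots,\Pi_s\ne I$ be orthogonal projectors, drawn with positive probabilities, such that $H\succ0$. There are RBSCD instances with $n=\sum_i\dim\ker\Pi_i$, and with $s$ batches of the same probabilities, whose values of $\mu,\nu,\rho,\mathcal E_k$ converge to those of the family. If $F_{k+1}\preceq(1-t\theta)F_k$ fails for the family, for given $k$ and $t\in[0,1]$, then it eventually fails for these instances.

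*Proof.* Let the columns of $V_i$ be an orthonormal basis of $\ker\Pi_i$. Put $V=[V_1,\dots,V_s]$, and let $J_i\subset[n]$ index its $i$th block. For $\delta>0$, take
$$C_\delta=V^\top V+\delta I,\qquad A=C_\delta^{-1/2}.$$
Use the batches $[n]\setminus J_i$, padded by repetitions to a common length.

The orthogonal complement of the range of the $i$th batch is spanned by $C_\delta^{1/2}E_{J_i}$, whose Gram matrix is $(1+\delta)I$. Write the polar decomposition $V=OC_0^{1/2}$, where $O$ is a partial isometry. As $\delta\to0$, the projector onto this complement tends to $O^\top(I-\Pi_i)O$.

Thus the limiting family is orthogonally equivalent to the given one, apart from summands on which every projector is the identity. Such summands affect neither the listed quantities nor the inequality. Both claims follow by continuity. ∎

## 4 Convergence analysis of the RBSCD method

We first treat a single iteration and then the accumulated error. Let the columns of $W_\tau$ be an orthonormal basis of $\operatorname{range}(A)\cap\operatorname{range}(A_\tau)^\perp$. Put
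$$\xi_*=\min_\tau\lambda_{\min}(W_\tau^\top HW_\tau),$$
where $\tau$ ranges over the batches of positive probability with $\Pi_\tau\ne I$.

**Theorem 4.1.** Consider (1.1) with any batch-sampling and any initial guess. For $k\ge1$, set
$$\varepsilon_k=3\Big(\frac{\nu^2}{pk}\Big)^{1/4}\le\frac3{(p^3k)^{1/4}},\qquad\xi_k=\max\Big\{\xi_*,\ (1-\varepsilon_k)\theta,\ \big(1-\varepsilon_k\ln^{1/4}(\mathrm en)\big)\gamma\Big\}.$$
Then
$$\mathbb E\|x^{(k+1)}-x_{LS}\|_{A^\top A}^2\le(1-\xi_k)\,\mathbb E\|x^{(k)}-x_{LS}\|_{A^\top A}^2.\tag{4.1}$$
For no instance and no $k$ does (4.1) hold for all initial guesses with a factor smaller than $\rho=1-\gamma$.

*Proof.* We must show $r_k\ge\xi_kf_k$. As observed in [15], $y_k$ lies in the range of $W_{\tau^{(k-1)}}$. Hence $r_k\ge\xi_*f_k$.

Let $(c,\beta)$ satisfy the hypothesis of Lemma 3.4. Put $g=1-\beta\le2\mu$ and
$$\varepsilon=\sqrt{3\nu\delta_k}=\Big(\frac{24\nu^2\ln(2+2c)}{pk}\Big)^{1/4}.$$
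We claim that
$$r_k\ge(1-\varepsilon)gf_k.\tag{4.2}$$
We may assume $\varepsilon<1$, so that $\delta_k<1/3$. Set $\delta=\frac32\delta_k$. Since $\delta_j$ decreases in $j$, Lemma 3.4 gives $r_{k+j}\le(\beta+\delta)^jr_k$.

Take $a=\varepsilon/\nu$, for which $\delta/a=a\nu/2=\varepsilon/2$. Lemma 3.5 yields
$$\frac g{a+g}f_k\le\frac{2\mu}{a+2\mu}f_k\le\frac{1+\varepsilon/2}{a+g-\delta}\,r_k.$$
Therefore $r_k\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\,gf_k$, which proves (4.2).

By Lemmas 3.2 and 3.1, we may take $(c,\beta)=(\mathrm e,1-\theta)$ or $(\sqrt n,\rho)$. Since $24\ln(2+2\mathrm e)\le81$ and $24\ln(2+2\sqrt n)\le81\ln(\mathrm en)$, this proves (4.1).

Finally, if a factor $t$ is valid at step $k$ for all initial guesses, then $F_{k+1}\preceq tF_k$. Applying $\mathcal T$ repeatedly gives $\rho^{k+j}\le\mathcal E_{k+j}\le t^j$ for all $j$. Hence $t\ge\rho$. ∎

**Remark 4.1.** The constant in (1.2) is
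$$\xi=\sup_S\min_\tau\lambda_{\min}(W_\tau^\top AM^2A^\top W_\tau).$$
Here $S$ is invertible and diagonal, $S_\tau=\operatorname{diag}(S_{\tau_i\tau_i})$, and $M^2$ is diagonal with
$$M_{jj}^2=S_{jj}^2\sum_{i:\Pr(\tau_i=j)>0}\frac{\Pr(\tau_i=j)}{\max_{\tau:\tau_i=j}\|A_\tau S_\tau\|^2}.$$
Averaging $\Pi_\tau\succeq A_\tau S_\tau^2A_\tau^\top/\|A_\tau S_\tau\|^2$ gives $H\succeq AM^2A^\top$, which is [15, Lemma 3.3]. Consequently
$$\xi\le\xi_*\le\xi_k\le\gamma,\qquad\xi_k\to\gamma.$$
So Theorem 4.1 contains (1.2), and it eventually improves (1.2) on every instance where any improvement is possible.

For example, take $A^\top A=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^\top$ with $0<\sigma<1$ and $n\ge3$, and sample single coordinates uniformly. The eigenvalue $\mu=\sigma/n$ of $H$ is multiple, so $\xi\le\xi_*=\mu$. In contrast, $\xi_k\ge2(1-\varepsilon_k)\mu/(1+\sigma)$. Since $\gamma\le2\mu$, no bound can gain more than a factor of two over $\mu$.

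**Remark 4.2.** Any factor that is valid for all initial guesses, even asymptotically or with a prefactor, is at least $\rho$. This includes those of [3, 5, 6, 11, 13] for the present method. Theorem 4.1 approaches $\rho$ at each individual step. It needs neither a spectral gap nor the covariance hypothesis of [15, Theorem 4.3].

The accumulated error reaches the exact rate sooner, and the delay does not involve $p$.

**Theorem 4.2.** In the setting of Theorem 4.1, for all $k\ge0$,
$$\rho^k\le\sup_{x^{(0)}\ne x_{LS}}\frac{\mathbb E\|x^{(k)}-x_{LS}\|_{A^\top A}^2}{\|x^{(0)}-x_{LS}\|_{A^\top A}^2}\le\rho^{\,k-\sqrt{3k\nu\ln(\mathrm en)}}.$$

*Proof.* Let $\Gamma=-\ln\rho$, and define $\Delta_k$ by $\mathcal E_k=\rho^{k-\Delta_k}$. Lemma 3.1 gives
$$0\le\Delta_k\le\min\{k,\ \ln n/(2\Gamma)\}.\tag{4.3}$$
The sequence $\Delta_k$ is subadditive, because $\mathcal E_{k+j}\le\mathcal E_k\mathcal E_j$.

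For $\ell\ge1$ we have $\mathcal E_\ell\le\rho^\ell+\frac{3\nu}{2\ell}(1-\rho^\ell)$. If $3\nu\le2\ell$, this follows from Lemma 3.6 and $D^2\preceq\rho I$. Otherwise the right side exceeds $1$. Thus, whenever $\Gamma\ell\le4/3$,
$$\Delta_\ell\le\frac{3\nu}2\cdot\frac{\mathrm e^{\Gamma\ell}-1}{\Gamma\ell}\le\frac{3\nu}2(1+\Gamma\ell).$$
If $\Gamma\le1/3$, split $k$ into at most $1+k\Gamma$ parts, each at most $\lceil1/\Gamma\rceil$. Subadditivity gives
$$\Delta_k\le\tfrac32\nu+3\nu k\Gamma.\tag{4.4}$$
For $\Gamma>1/3$, (4.4) follows from $\Delta_k\le k$. Combining (4.3) and (4.4),
$$\Delta_k\le\min\{k,\tfrac32\nu\}+\min\Big\{3\nu k\Gamma,\frac{\ln n}{2\Gamma}\Big\}\le\sqrt{\tfrac32k\nu}\,\big(1+\sqrt{\ln n}\big)\le\sqrt{3k\nu\ln(\mathrm en)}.\qquad∎$$

**Remark 4.3.** For fixed $\mathbf P$, our parameters depend on $A$ only through the subspaces $\operatorname{range}(A_\tau)$. They are therefore invariant under column scaling, with no optimization over $S$. The proofs use only that the error is multiplied by independent, identically distributed orthogonal projectors. They also cover block Kaczmarz and sketch-and-project with finitely many sketches on consistent systems, on the range of $H$.

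## 5 Sharpness of the bounds

### 5.1 The per-iteration bound

With $s$ equiprobable batches, $\varepsilon_k\le3(s^3/k)^{1/4}$. We show that the cube is necessary.

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. For every sufficiently large even $s$, there is an RBSCD instance with $s$ equiprobable batches and $n\le s^4$ such that, for each $k\le c_0s^3$, some initial guess gives
$$f_{k+1}>\big(1-\tfrac{299}{300}\theta\big)f_k\ge\big(1-\tfrac{299}{300}\gamma\big)f_k.$$

In the construction, a slowly decaying scalar feeds a collection of registers, and a faster component partly cancels this input. As the cancellation fades, the registers refill and the total error decreases more slowly. The faster component stays almost invisible to the registers until about $s^2$ steps before step $k$, so it collects little noise.

*Proof.* Fix a small $\alpha>0$ and put
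$$k=\lceil\alpha^3s^3\rceil,\qquad w=\alpha s^2,\qquad\kappa=\frac2{s-1},\qquad\lambda=\frac\kappa4.$$
It suffices to treat this $k$, since an inequality $F_{j+1}\preceq tF_j$ propagates to all larger $j$. Below, $C$ denotes absolute constants. The symbol $o(1)$ refers to letting $s\to\infty$ and then $\alpha\to0$.

*Step 1: an exponential sum.* Choose $T\in[k,k+2\pi/\lambda]$ with $\sin(T\lambda)=1$. On $[0,\lambda]$, let $d\mathfrak m=w(1+w\omega)^{-2}d\omega$, which has mass less than $1$, and let $\Theta(\omega)=\sin(T\sqrt{\lambda^2-\omega^2})$. Define
$$\phi(t)=\int\mathrm e^{\omega t}\Theta\,d\mathfrak m,\qquad\psi(t)=\int\Big(1+\frac\omega\lambda\Big)\mathrm e^{2\omega t}d\mathfrak m,\qquad\chi(j)=\int\mathrm e^{-\omega j}d\mathfrak m.$$
The variable $v=w\omega$ has density $(1+v)^{-2}$ on $[0,w\lambda]$, and $w\lambda\to\infty$. The phase of $\Theta$ differs from $T\lambda$ by at most $T\omega^2/\lambda\le C\alpha v^2$. Dominated convergence gives
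$$\phi(t)=1+o(1),\quad\psi(t)=1+o(1),\quad\text{uniformly for bounded }\lambda|t|.\tag{5.1}$$

We also claim that, for $t\le T$,
$$|\phi(t)|\le\frac\pi2,\qquad\sum_{j\ge0}\phi(t-j)^2\le Cw,\qquad\sum_{j\ge0}\chi(j)^2\le Cw.\tag{5.2}$$
The last bound follows from $\chi(j)\le\min\{1,w/j\}$. For the others, consider
$$\exp\big(\omega t-T\sqrt{\omega^2-\lambda^2}\big)\,w(1+w\omega)^{-2}$$
in the first quadrant, with the principal square root. The factor involving $T$ is the classical propagator of the telegraph equation. The function is analytic inside the quadrant, continuous up to its boundary, and $O(|\omega|^{-2})$ at infinity. It is real on $(\lambda,\infty)$, so its integral over $(0,\infty)$ has imaginary part $-\phi(t)$.

Rotating the contour to the imaginary axis gives $|\phi(t)|\le|\Phi(t)|$, where
$$\Phi(t)=\int_0^\infty\mathrm e^{iyt}\,\mathrm e^{-iT\sqrt{y^2+\lambda^2}}\frac{w\,dy}{(1+iwy)^2}.$$
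Clearly $|\Phi|\le\pi/2$. Plancherel's theorem gives $\int|\Phi|^2\le Cw$ and $\int|\Phi'|^2\le C/w$. Summing the inequality $|\Phi(t)|^2\le\int_{t-1}^t(2|\Phi|^2+|\Phi'|^2)$ proves (5.2).

Set $t_N=k(1-1/s)-N$. We use only the mass of $\mathfrak m$ and the values $\phi(t_N),\psi(t_N),\chi(N)$ for $0\le N\le k$. By Carathéodory's theorem, we may replace $\mathfrak m$ by a measure on $[0,\lambda]$ with at most $3k+4$ atoms that preserves these numbers.

*Step 2: the projectors.* Let $\eta>0$ be a parameter that will tend to zero with $s$ and $\alpha$ fixed. Write $u=(z,c)\in\mathbb R\oplus L^2(\mathfrak m)$. Let $J$ be multiplication by $\mathrm e^{-\lambda-\omega}$, and put
$$\Lambda=(1-3\eta)\oplus J,\qquad g=\big(\sqrt\eta,\sqrt{\lambda/2}\,\mathbf 1\big),\qquad\Lambda_0=\Lambda+\frac{gg^\top}{s-1}.$$
Label the batches by $\tau=(j,\epsilon)\in[s/2]\times\{\pm1\}$. On pairs $(u,R)$ with $R\in\mathbb R^{s/2}$ and $R_j=0$, define
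$$G_\tau(u,R)=(\Lambda_0^{1/2}u,\ R+\epsilon he_j),\qquad h=\langle g,u\rangle.$$
This map is a contraction for large $s$, because
$$\frac s{s-1}\langle g,(I-\Lambda)^{-1}g\rangle\le\frac s{s-1}\Big(\frac13+\frac{\lambda/2}{1-\mathrm e^{-\lambda}}\Big)<1.$$
Append $(I-G_\tau^\top G_\tau)^{1/2}(u,R)$ in an orthogonal summand reserved for $\tau$. This gives isometries $V_\tau$ with $V_{\tau'}^\top V_\tau=G_{\tau'}^\top G_\tau$ for $\tau'\ne\tau$. Take $\Pi_\tau=I-V_\tau V_\tau^\top$, each with probability $1/s$.

An error $V_\tau(u,R)$ is unchanged when $\tau$ is drawn again. Call any other draw $\tau'=(j',\epsilon')$ a *move*. With $\widetilde R=R+\epsilon he_j$, a move produces $V_{\tau'}(u',R')$, where
$$u'=\Lambda_0u+\epsilon'\widetilde R_{j'}\,g,\qquad R'=\widetilde R-\widetilde R_{j'}e_{j'}.$$
Over the $s-1$ possible moves, $\epsilon'\widetilde R_{j'}$ has mean $-h/(s-1)$ and second moment $\kappa\|R\|^2+\kappa h^2/2$. Conditionally on the current state, we therefore have
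$$\begin{gathered}u'=\Lambda u+\zeta g,\qquad\mathbb E\zeta=0,\qquad\mathbb E\zeta^2\le\kappa\|R\|^2+\tfrac\kappa2h^2,\\ \mathbb E\|R'\|^2=(1-\kappa)\|R\|^2+(1-\tfrac\kappa2)h^2.\end{gathered}\tag{5.3}$$
The number of moves in $k$ iterations is $\mathrm{Bin}(k,1-1/s)$, independently of the sequence of moves.

*Step 3: the asymptotic rate.* Let $U=\|c\|^2+\|R\|^2$. From (5.3) and $h^2\le\lambda\|c\|^2+2\eta z^2$, one move satisfies
$$\mathbb Ez'^2\le\big((1-3\eta)^2+\eta^2\big)z^2+\eta U,\qquad\mathbb EU'\le2\eta z^2+(1-\lambda/2)U.$$
For fixed $s$, this positive $2\times2$ system has Perron root $1-6\eta+O(\eta^2)$. Averaging over the number of moves gives
$$\gamma\ge(1-1/s)\big(6\eta-O(\eta^2)\big).\tag{5.4}$$
In particular $\rho<1$ for small $\eta$, which forces $H\succ0$.

*Step 4: the initial guess and its fluctuations.* Index the states by the number $N$ of moves. Measure $c$ in units of $\sqrt{2\eta/\lambda}$, and $R,h,\zeta$ in units of $\sqrt\eta$, keeping the same letters. Put $X_N=\mathrm e^{\lambda t_N}/15$. Start in the range of any $V_\tau$, with
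$$z_0=1,\qquad R_0=0,\qquad c_0(\omega)=-X_0\mathrm e^{\omega t_0}\Theta(\omega).$$
Only finitely many paths are involved, so we may let $\eta\to0$. In the limit,
$$z_N=1,\qquad h_N=1+\langle\mathbf 1,c_N\rangle,\qquad c_{N+1}=Jc_N+\tfrac\lambda2\zeta_N\mathbf 1.$$
Hence $\mathbb Ec_N=-X_N\mathrm e^{\omega t_N}\Theta$ and $\bar h_N:=\mathbb Eh_N=1-X_N\phi(t_N)$.

Write $a_N=\mathbb Eh_N^2$, $m_N=\mathbb E\|R_N\|^2$, $\sigma_N=\mathbb E\zeta_N^2$ and $v_N=\mathbb E\|c_N-\mathbb Ec_N\|^2$. The $\zeta_N$ are martingale differences, so (5.3) gives
$$\sigma_N\le2\kappa m_{N+1}\le2\kappa\sum_{i\le N}\mathrm e^{-4\lambda(N-i)}a_i,$$
$$a_N=\bar h_N^2+\frac{\lambda^2}4\sum_{i<N}\mathrm e^{-2\lambda(N-1-i)}\chi(N-1-i)^2\sigma_i.$$
For a sequence $b_i$, let $\Sigma_N(b)=\sum_{i\le N}\mathrm e^{-2\lambda(N-i)}b_i$. Summing these relations and using (5.2), we find for $N\le k$ that
$$\Sigma_N(\sigma)\le8\Sigma_N(a),\qquad\Sigma_N(a)\le\Sigma_N(\bar h^2)+C\lambda^2w\,\Sigma_N(\sigma),\qquad\Sigma_N(\bar h^2)\le C(\lambda^{-1}+wX_N^2).$$
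Since $\lambda^2w\le\alpha$, the term containing $\Sigma_N(\sigma)$ can be absorbed when $\alpha$ is small. Uniformly in $N\le k$, it follows that
$$0\le a_N-\bar h_N^2\le v_N\le C\lambda^2\Sigma_N(\sigma)\le C(\lambda+\alpha X_N^2).\tag{5.5}$$

*Step 5: the decrement.* Before rescaling, (5.3) gives $\mathbb E\|u'\|^2\ge\|\Lambda u\|^2$. Also $1-\mathrm e^{-2(\lambda+\omega)}\le2(\lambda+\omega)$. Divide the expected decrease of the squared error at move $N+1$ by $\eta$. Its upper limit as $\eta\to0$ is at most
$$Q_N=6+4X_N^2\psi(t_N)+8v_N+\kappa m_N-(1-\kappa/2)a_N.$$
By (5.2), (5.3) and (5.5), $Q_N\le C(1+\mathrm e^{4\lambda t_N})$ for all $N\le k$.

Suppose $|t_N|\le\alpha s$, and put $X=1/15$. Then $X_N=X+o(1)$ and $a_{N-j}\le C\mathrm e^{2\lambda j}$. For bounded $\lambda j$, (5.1) and (5.5) give $a_{N-j}=(1-X\mathrm e^{\lambda j})^2+o(1)$. By dominated convergence,
$$\kappa m_N\le\int_0^\infty4\mathrm e^{-4t}(1-X\mathrm e^t)^2dt+o(1)=1-\tfrac83X+2X^2+o(1).$$
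Therefore, uniformly over these $N$,
$$Q_N\le6-\tfrac23X+5X^2+o(1)=6-\tfrac1{45}+o(1).$$

Now let $N\sim\mathrm{Bin}(k,1-1/s)$. Chebyshev's inequality gives $\Pr(|t_N|>\alpha s)\le C\alpha$. Moreover,
$$\mathbb E\,\mathrm e^{8\lambda t_N}\le\exp\Big(\frac ks(\mathrm e^{8\lambda}-1-8\lambda)\Big)\le C.$$
By Cauchy–Schwarz, the remaining values of $N$ contribute at most $o(1)$ to $\mathbb EQ_N$. Thus
$$\limsup_{\eta\to0}\frac{r_k}\eta\le\Big(1-\frac1s\Big)\Big(6-\frac1{45}+o(1)\Big),\qquad\lim_{\eta\to0}f_k=1.$$
We have $\mu\le r_k/f_k=O(\eta)$ and $\theta\ge\gamma/(1+s\mu)$. Together with (5.4), this gives
$$\limsup_{\eta\to0}\frac{r_k}{\theta f_k}\le1-\frac1{270}+o(1).$$
Choose $\alpha$ small, then $s$ large, then $\eta$ small, so that the ratio is below $299/300$. Lemma 3.7 gives an RBSCD instance with $n\le s(3k+5+s/2)\le s^4$. Take $c_0=\alpha^3$. ∎

### 5.2 The accumulated bound

This construction uses the classical fact that the adjacency matrix of a tree has norm well below its maximum degree [7].

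**Theorem 5.2.** Let $L\ge11$ be an integer, let $\bar\nu\ge150$, and let $k\ge\bar\nu L$. There is an RBSCD instance with $\nu\le\bar\nu$ and $\ln(\mathrm en)\le4L$ such that
$$\mathcal E_k\ge\rho^{\,k-\frac1{20}\sqrt{k\bar\nu L}}\ge\rho^{\,k-\frac1{40}\sqrt{k\nu\ln(\mathrm en)}}.$$

*Proof.* Set $w=1/(8\bar\nu)$, $\sigma=\sqrt{4\bar\nu L/(17k)}<1/2$ and $t=w\sigma^2=L/(34k)$. Take the complete $16$-ary tree of depth $L$, and color its edges properly with $17$ colors. Give each vertex $j$ two orthonormal coordinates $e_j,e_j'$.

For each color and each pair of signs $\epsilon_1,\epsilon_2$, form the following unit vectors, which have disjoint supports:

- $\sqrt\sigma(e_j+\epsilon_1e_i)+\epsilon_2\sqrt{1-2\sigma}\,e_j'$ for each edge of that color, with parent $i$ and child $j$;
- $\sqrt\sigma\,e_j+\epsilon_2\sqrt{1-\sigma}\,e_j'$ for each vertex $j$ that meets no edge of that color.

Draw the projector onto their span with probability $w/4$. With the remaining probability $1-17w$, draw the projector onto the span of all $e_j'$.

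Averaging over the signs shows that $\mathcal T$ preserves diagonal matrices. It acts on their diagonals by the symmetric nonnegative matrix $B$ with $B_{ab}=\mathbb E[((I-\Pi)_{ab})^2]$. The matrix $H$ is diagonal, with entries $\mu=17w\sigma$ at the $e_j$ and at least $1-17w$ at the $e_j'$. Lemma 3.1(c) gives $\nu\le2\sigma/\mu+2<\bar\nu$.

Put $\kappa=1-2\mu+17t>16/17$. The blocks of $B$ are as follows:

- The unprimed block is $\kappa I+t\,\mathrm{Adj}$. Here $\|\mathrm{Adj}\|\le8$, because the parent-child incidence matrix has norm $4$.
- The primed block is diagonal, with entries at most $17w<1/4$.
- The off-diagonal block has row sums at most $\mu$ and column sums at most $2\mu$. Its squared norm is thus at most $2\mu^2$.

Since $4\mu^2=1156wt\le t$, Young's inequality yields
$$\rho\le\|B\|\le\max\{\kappa+8t+4\mu^2,\ 3/4\}\le\kappa+9t<1.$$

For a lower bound, count only walks from the root that stay in place or move to a child:
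$$\mathcal E_k\ge\sum_{l=0}^L\binom kl(16t)^l\kappa^{k-l}\ge\tfrac12(\kappa+16t)^k.$$
The last step is Markov's inequality for a binomial variable of mean at most $17tk=L/2$. Hence
$$\mathcal E_k\rho^{-k}\ge\tfrac12(1+7t)^k\ge\tfrac12\mathrm e^{3L/17}\ge\mathrm e^{L/9}.$$
Also $-\ln\rho\le2\mu/(1-\mu)\le2.1\sqrt{L/(\bar\nu k)}$. In the notation of Theorem 4.2, this gives $\Delta_k\ge\sqrt{k\bar\nu L}/18.9$.

Lemma 3.7 transfers the strict inequalities $\nu<\bar\nu$ and $\Delta_k>\sqrt{k\bar\nu L}/20$ to an RBSCD instance. It has $n\le138\cdot17^L$, so $\ln(\mathrm en)\le4L$. ∎

## 6 Conclusions

The per-iteration factor of Xie and Yang can be replaced by one that converges to the smallest valid factor on every instance. The convergence is uniform in the initial guess and in the conditioning of the matrix. For $s$ equiprobable batches, the accumulated error needs $O(s\log n)$ iterations to approach the exact rate. An individual step needs order $s^3$ in the worst case. This order is exact for the dimension-free constant $\theta$, and exact up to a logarithm for $\gamma$.

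Two questions remain open. Our extremal instances use large overlapping batches, so partitions may admit a shorter per-iteration delay. We also do not know whether the decay $k^{-1/4}$ in Theorem 4.1 is optimal.

## References

[1] A. Agaskar, C. Wang and Y. M. Lu, Randomized Kaczmarz algorithms: exact MSE analysis and optimal sampling probabilities, IEEE GlobalSIP, 2014.

[2] M. Dereziński and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593, 2026.

[3] A. Entezari and A. Banerjee, preprint on asymptotic bounds for randomized iterative methods via Perron–Frobenius theory, 2025.

[4] R. M. Gower, F. Hanzely, P. Richtárik and S. Stich, Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization, arXiv:1802.04079, 2018.

[5] R. M. Gower, D. Molitor, J. Moorman and D. Needell, On adaptive sketch-and-project for solving linear systems, SIAM J. Matrix Anal. Appl. 42 (2021).

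[6] R. M. Gower and P. Richtárik, Randomized iterative methods for linear systems, SIAM J. Matrix Anal. Appl. 36 (2015).

[7] H. Kesten, Symmetric random walks on groups, Trans. Amer. Math. Soc. 92 (1959).

[8] D. Kim, J. Lee and C. Yun, Provable benefit of random permutations over uniform sampling in stochastic coordinate descent, ICML, 2025.

[9] D. Leventhal and A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010).

[10] P. Li and S.-T. Yau, On the parabolic kernel of the Schrödinger operator, Acta Math. 156 (1986).

[11] Z. Lu and L. Xiao, On the complexity analysis of randomized block-coordinate descent methods, Math. Program. 152 (2015).

[12] D. Needell, R. Zhao and A. Zouzias, Randomized block Kaczmarz method with projection for solving least squares, Linear Algebra Appl. 484 (2015).

[13] Yu. Nesterov, Efficiency of coordinate descent methods on huge-scale optimization problems, SIAM J. Optim. 22 (2012).

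[14] S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan and B. Recht, Breaking locality accelerates block Gauss–Seidel, ICML, 2017.

[15] D.-Y. Xie and X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685, 2026.
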